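# ON THE EXISTENCE OF SELFOPTIMIZING STRATEGIES FOR MULTIARMED BANDIT PROBLEMS WITH CONTROLLED ARMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how much ergodicity is needed for the adaptive control of a bandit whose arms are unknown controlled Markov chains with $A$ controls. We assume only that, under uniformly random controls, each arm returns to a small set in a time $\tau$ with $\mathbb E\,r(\tau)<\infty$, where $r(t)\ge t^2$. On a countably infinite state space a selfoptimizing strategy exists if and only if $\sum_t t^{-2}\log r(t)=\infty$. On an uncountable one, when $r(t)^{1/t}$ has a limit, it exists if and only if this limit is at least $A$. We also identify the best cost that can be guaranteed when the series converges and the state space is countable or the small sets are known.

**1. Introduction.** We study a bandit with $N\ge1$ arms, each of which is a controlled Markov chain on a standard Borel space $E$ with controls $U=\{0,\dots,A-1\}$, $A\ge2$. An arm is described by transition kernels $P_a(x,dy)$, $a\in U$, and a measurable cost $c:E\times U\to[0,1]$. Both are unknown and vary from arm to arm. The index $j$ of the arm is written only where needed.

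At each time we play one arm and apply one control to it. The choice may be random and may depend on the states and costs observed so far. The other arms do not move. If $S_t$ is the total cost of the first $t$ steps, we want to minimize
$$J=\limsup_{t\to\infty}S_t/t .$$

Our only assumption concerns *random play*, in which the controls are independent and uniform on $U$. Its kernel is $Q=A^{-1}\sum_aP_a$. For a Borel set $C$ let $\tau=\min\{t\ge1:x_t\in C\}$, and let $Q_C(x,\cdot)$ be the law of $x_\tau$ under random play from $x$. A *rate* is a nondecreasing sequence $r$ with $r(t)\ge t^2$ for $t\ge1$. An arm belongs to the class $\mathcal M(r)$ if there is a set $C$ such that, under random play,
$$V(x):=\mathbb E_x\,r(\tau)\ \text{ is finite on }E\text{ and bounded on }C,\tag{1.1}$$
$$Q_C^m(x,\cdot)\ge\delta\nu\quad\text{for all }x\in C,\tag{1.2}$$
for some $m\ge1$, $\delta>0$ and probability measure $\nu$. None of these objects is uniform over the class. No continuity is assumed, and other controls may make the arm transient.

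The kernel $Q$ has a unique invariant probability $\pi$, the normalized occupation measure of an excursion started from the invariant law of $Q_C$. The optimal cost of the arm is
$$\lambda=\inf\int_E\sum_a c(x,a)\,u(a|x)\,\pi_u(dx).\tag{1.3}$$
The infimum is over all randomized Markov controls $u$ and their invariant probabilities $\pi_u\ll\pi$. The last condition discards parts of $E$ that no strategy can reach from a $\pi$-typical state. A strategy is *selfoptimizing for* $\mathcal M(r)$ if $J\le\min_j\lambda_j$ a.s. for all arms in $\mathcal M(r)$ and all initial states.

Drabik [8] obtained nearly selfoptimizing strategies for such bandits by comparing observed average costs. She assumed uniform ergodicity under all controls and, following Stettner [14], a known finite family of $\varepsilon$-optimal controls; see also [9]. On countable spaces, parametric families are treated in [4] and [1] under stability assumptions on all the controls used. The closest nonparametric result is that of [11], where a known stabilizing control is applied outside a finite set. It gives near optimality for queueing networks with bounded jumps, under a drift condition on the optimal controls of truncated models. Countable classes of environments in which mistakes can be repaired are studied in [13]. Arbitrary measurable costs are allowed in [3], but there the controls do not move the state. As far as we know, no necessary and sufficient condition on the rate of ergodicity has been given.

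There are four further sections. In Section 2 we construct a strategy with forcing which, when the sets $C$ are known, attains the cost $\min_j\Lambda_j$, with $\Lambda$ the index defined below. Section 3 shows that no strategy can guarantee less, even if only the names of the controls are unknown. In Section 4 we prove that on a countably infinite $E$ a selfoptimizing strategy for $\mathcal M(r)$ exists if and only if
$$\sum_{t=1}^\infty\frac{\log r(t)}{t^2}=\infty .\tag{1.4}$$
Thus a rate of order $\exp(t/\log t)$ suffices and one of order $\exp(t/\log^2t)$ does not. In Section 5 we show that on an uncountable $E$ the threshold moves to $r(t)\approx A^t$, so that even geometric ergodicity is not enough. The results concern existence; we give no speed of convergence.

To define the index, let $H(x)=\mathbb E_x\tau$ under random play.

LEMMA 1.1. *For an arm in $\mathcal M(r)$ there is $K\ge1$ such that*
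$$V\le K\text{ on }C,\qquad H\le\sqrt V,\qquad QV\le V+K,\qquad P_aV\le KV\quad(a\in U).\tag{1.5}$$

*Proof.* Let $K_0=\sup_CV$ and $K=A(K_0+1)$. The second inequality follows from $r(t)\ge t^2$. By the Markov property,
$$QV(x)\le K_0+\mathbb E_x[r(\tau-1);\tau\ge2]\le K_0+V(x).$$
Finally, $P_a\le AQ$ and $V\ge1$. ■

For $\ell\ge0$ put
$$G_0=H,\qquad G_{n+1}=\min\Big\{H,\ \min_a\big[c(\cdot,a)-\ell+P_aG_n\big]\Big\}.\tag{1.6}$$
This is the value of playing the arm for at most $n$ steps with a subsidy $\ell$ per step, and paying $H$ on stopping. (Value iteration started from a function attached to a stable control appears in [5].) The sequence $G_n$ decreases to a limit $G=G^\ell$ with values in $[-\infty,\infty)$. We set
$$\Lambda=\inf\{\ell\ge0:G^\ell\equiv-\infty\}.$$

LEMMA 1.2. *We have $\Lambda\le1$ and*
$$G\le H,\qquad G\le c(\cdot,a)-\ell+P_aG\quad(a\in U).\tag{1.7}$$
*Moreover, $G\equiv-\infty$ for $\ell>\Lambda$, and $G>-\infty$ $\pi$-a.e. for $\ell<\Lambda$.*

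*Proof.* Since $P_aH<\infty$, (1.7) follows by monotone convergence. For $\ell>1$,
$$G_n\le n(1-\ell)+Q^nH\le n(1-\ell)+\sqrt{V+nK}\to-\infty .$$
Clearly $G^\ell$ is nonincreasing in $\ell$. Let $\ell<\Lambda$. The set $F=\{G>-\infty\}$ is nonempty, and by (1.7) it cannot be left. Hence it meets $C$, and (1.2) gives $\nu(F)=1$. By (1.2) again, random play enters $F$ a.s. from every state. Thus $\pi(F)=\lim_n\pi Q^n(F)=1$. ■

EXAMPLE 1. Suppose that a single Markov control $u$ is uniformly ergodic. Then $P_u^m(x,\cdot)\ge\delta'\nu$ on all of $E$ for some $m$, $\delta'>0$ and $\nu$ ([12, Theorem 16.0.2]). As $Q^m\ge A^{-m}P_u^m$, the arm belongs to every $\mathcal M(r)$, with $C=E$. This covers the arms of [8], with the finite family of control functions used there in the role of $U$.

For another example take a queue which grows by one with probability $p(x,a)\in(0,1)$ and otherwise shrinks by one, if nonempty. If $\limsup_{x\to\infty}A^{-1}\sum_ap(x,a)<1/2$, then random play returns to $0$ with geometric tails. The arm then belongs to $\mathcal M(r)$ for $r(t)=t^2\exp(t/\log(t+2))$, which satisfies (1.4).

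**2. Construction of a strategy with forcing.** In this section the set $C$ of each arm is known, while $r,m,\delta,\nu$ and $K$ are not.

Fix a countable algebra generating the Borel sets. A function is *simple* if it takes finitely many values, each on a set of this algebra. Given a finite measure, every measurable function with finitely many values agrees with a simple one outside a set of arbitrarily small measure.

A *return* consists of random play up to the time $\tau$. A *rule* of length $n$ is a sequence $e=(e_0,\dots,e_{n-1})$ of measurable maps $E\to U\cup\{\text{stop}\}$. At its $t$th step it applies $e_t$ to the current state, and it ends when it says stop or has made $n$ steps. An *$(m,e)$-cycle* begins in $C$ and consists of $m$ returns, the rule $e$, and one more return. By (1.5) the mean of $V$ at the end of the rule is at most $K^{n+1}$. Hence the $L^2$ norm of the length of the cycle is at most
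$$b(m,n)=(m+n+1)K^{(n+1)/2}.\tag{2.1}$$

A *test* consists of $p\ge1$ consecutive $(m,e)$-cycles on some arm $j$, where $m\ge1$ and the maps $e_t$ are simple. There are countably many tests. List them, with repetitions, so that $m,n,p\le k$ for the $k$th one. Different entries of the list count as different tests.

At stage $0$ we make one return on each arm. At each stage $i\ge1$ we perform one test, chosen as follows (for forcing see [2], [8]).

A. *Forcing stages.* At stage $i=2^{s-1}$, $s=1,2,\dots$, we perform the $k$th test, where $2^{k-1}$ is the largest power of $2$ dividing $s$.

B. *Other stages.* Among the tests already performed we take the first one with the least *observed average*, that is, its total cost so far divided by its total duration so far.

Every test is performed infinitely often, and up to stage $i$ only tests with $k\le1+\log_2(1+\log_2i)$ occur.

Given $\ell$, the *excess* of a period of time is its cost minus $\ell$ times its length. For $\ell\le1$ its absolute value is at most the length. The following accounting argument is in the spirit of [6].

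LEMMA 2.1. *Let $Y_i$ be the length of stage $i$. Suppose that some test has observed average at most $\ell$ from some stage on. Then for $t$ in stage $i$,*
$$S_t-\ell t\le \mathrm{const}+(2\log_2i+3)\max_{1\le s\le i}Y_s .$$

*Proof.* After some stage $i_0$, a test chosen by rule B has nonpositive accumulated excess at the moment it is chosen. So the accumulated excess of any test is at most the length of its last stage of type B, plus the lengths of its forcing stages and of its stages up to $i_0$. Up to stage $i$ there are at most $1+\log_2i$ forcing stages, and no more tests than that. Sum over the tests and add the unfinished stage. ■

LEMMA 2.2. *Let $\Lambda<\ell\le1$, and let $m$ be as in (1.2). There is a rule $e$ such that the $(m,e)$-cycle has mean excess at most $-3$ from every $x\in C$.*

*Proof.* Let $e_t$ attain the minimum in the formula (1.6) for $G_{n-t}$. The mean excess of a return from $y$ is at most $H(y)$, and $G_n\le H\le\sqrt K$ on $C$. So the mean excess of the cycle is at most
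$$m\sqrt K+Q_C^mG_n(x)\le(m+1)\sqrt K+\delta\int G_n\,d\nu .$$
This tends to $-\infty$ by Lemma 1.2. ■

A small change of the rule can be very costly from exceptional starting points. The next lemma shows that repetition removes this effect.

LEMMA 2.3. *Let $\ell\le1$. Consider two kinds of cycles which begin and end in $C$, with kernels $M,M'$ for the final state and mean excesses $f,f'$. Suppose that for some $b,\alpha,\delta'>0$, $s\ge1$ and $y\in C$:*

(a) *the lengths of both kinds have $L^2$ norm at most $b$ from every point of $C$;*

(b) *$|M'(x,B)-M'(x',B)|\le1-\delta'$ for all $x,x',B$, and $2b(1-\delta')^s\le\alpha$;*

(c) *$M^sf(y)\le-3\alpha$;*

(d) *runs of $s+1$ cycles of the two kinds from $y$ can be coupled so that they differ with probability at most $(\alpha/2b)^2$.*

*Then for some $p$ the mean excess of $p$ cycles of the second kind is at most $-1$ from every point of $C$.*

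*Proof.* By (a), (d) and the Cauchy–Schwarz inequality, $(M')^sf'(y)\le M^sf(y)+\alpha\le-2\alpha$. By (b) the oscillation of $(M')^sf'$ is at most $\alpha$. Hence $(M')^if'\le-\alpha$ on $C$ for all $i\ge s$. The mean excess of $p>s$ cycles is thus at most $sb-(p-s)\alpha$. ■

PROPOSITION 2.1. *If $\Lambda_j<\ell\le1$, then some test on arm $j$ has mean excess at most $-1$ from every point of $C$.*

*Proof.* Take $m,e$ from Lemma 2.2 and any $y\in C$. We compare $e$ with a simple rule $e'$ of the same length. Both cycles begin with $m$ returns, so (a)–(c) hold with $\alpha=1$, $\delta'=\delta$ and an $s$ independent of $e'$.

Let $\mu_t(B)$ be the expected number of times, in $s+1$ $(m,e)$-cycles from $y$, that $e_t$ is evaluated at a point of $B$. Run the two processes together until the rules first disagree. This happens with probability at most $\sum_t\mu_t(e_t\ne e'_t)$, which can be made arbitrarily small. So (d) holds as well. ■

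THEOREM 2.1. *For all arms in $\mathcal M(r)$ and all initial states, the above strategy satisfies $J\le\min_j\Lambda_j$ a.s.*

*Proof.* Since $J\le1$, it suffices to show $J\le\ell$ whenever $\min_j\Lambda_j<\ell\le1$. The successive excesses of the test from Proposition 2.1 have conditional means at most $-1$ and bounded conditional second moments. By the strong law of large numbers for martingales their sum tends to $-\infty$. So Lemma 2.1 applies a.s.

By (2.1), with $k=\lfloor1+\log_2(1+\log_2i)\rfloor$,
$$\mathbb EY_i^2\le k^2b(k,k)^2=O(i^{1/6}).\tag{2.2}$$
By the Borel–Cantelli lemma, $Y_i\le i^{2/3}$ for all large $i$. Since $t\ge i-1$ in stage $i$, we obtain $S_t\le\ell t+o(t)$. ■

**3. Bandits with renamed controls.** We now show that Theorem 2.1 is sharp for every bandit. We use random labels, as in the classical lower bounds of pattern recognition [7, Chapter 7].

Call $k(x)=\lceil V(x)/K\rceil$ the *level* of $x$; it equals $1$ on $C$. Let $z=(z(k,i))$ be an array of elements of $U$. The *renamed arm* has states $(x,i)$ with $1\le i\le k(x)^6$. At $(x,i)$ the control $a$ acts on $x$, and is charged, as the *effective control* $a+z(k(x),i)\pmod A$ of the original arm. On arrival at $y$ a new label is drawn uniformly from $\{1,\dots,k(y)^6\}$.

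Under random play, the law of the states and costs does not depend on $z$. The functions $V,H,G_n$ of the renamed arm are those of the original one. So the renamed arm belongs to $\mathcal M(r)$ and has the same $\Lambda$. Its $\lambda$ is no larger, since every pair $(u,\pi_u)$ lifts to it.

LEMMA 3.1. *For every strategy for the original bandit and every $\ell\ge0$,*
$$\mathbb ES_t\ge\ell t+\sum_jG_j^\ell(x_0^j)-\sum_j\mathbb EH_j(x_t^j).$$

*Proof.* We may assume that all $G_j^\ell(x_0^j)$ are finite. By (1.5) and (1.7), the process $S_t-\ell t+\sum_jG^\ell_j(x_t^j)$ has integrable positive part and nondecreasing expectation. Now use $G\le H$. ■

By Lemma 1.2, for $\pi$-almost every $x$ we have $G^\ell(x)>-\infty$ for all $\ell<\Lambda$. Call such states *typical*.

THEOREM 3.1. *Fix arms in $\mathcal M(r)$ and typical states $x_0^j$. For every strategy, even one that knows these arms, there are arrays $z_1,\dots,z_N$ such that in the renamed bandit started from the states $(x_0^j,1)$,*
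$$\mathbb EJ\ge\min_j\Lambda_j .$$

*Proof.* Let the entries of the arrays be independent and uniform, each drawn when it is first used. The effective controls then form a randomized strategy for the original bandit. At the first use of an entry, the effective control is uniform given the past and the chosen arm.

Fix $t$ and call a level *high* if it exceeds $\sqrt t$. An entry of high level can be used twice before time $t$ only if a newly drawn label repeats an earlier label of the same arm and level. This has probability at most $t^2/(\sqrt t)^6=1/t$. Modify the strategy by passing to random play just before the first such second use. This changes $\mathbb ES_t$ by at most $1$.

The modified strategy uses uniform controls at high levels, and $QV\le V+K$. At the other levels $P_aV\le KV\le K^2\sqrt t$. Hence
$$\mathbb EV_j(x_t^j)=O(t^{3/2}),\qquad\mathbb EH_j(x_t^j)=O(t^{3/4}).$$
Lemma 3.1 now gives $\liminf_t\mathbb ES_t/t\ge\ell$ for every $\ell<\min_j\Lambda_j$. Since $S_t/t\le1$, Fatou's lemma yields $\mathbb EJ\ge\min_j\Lambda_j$ on average over the arrays. So the same holds for some choice of them. ■

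**4. Selfoptimizing strategies on a countable state space.** It remains to compare $\Lambda$ with $\lambda$. A control or strategy has *floor* $\varepsilon$ if it always gives each $a\in U$ conditional probability at least $\varepsilon/A$.

LEMMA 4.1. *Let $\Lambda<\ell\le1$. There is a Markov control $u$ with positive floor and an invariant probability $\pi_u\ll\pi$ whose cost in (1.3) is less than $\ell$. In particular, $\lambda\le\Lambda$.*

*Proof.* In the rule of Lemma 2.2, replace each prescribed control by a uniform one with probability $\varepsilon$. The mean excess of the cycle changes by at most $2b(m,n)\sqrt{n\varepsilon}$, so it is at most $-1$ for small $\varepsilon$.

By (1.2) the law of the state after many cycles, started from $\pi(\cdot\,|C)$, converges in variation to an invariant law $\nu_e$. Since $P_a\le AQ$, every strategy preserves absolute continuity with respect to $\pi$. So $\nu_e\ll\pi$.

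Write the normalized occupation measure of states and controls in a cycle started from $\nu_e$ as $\pi_u(dx)u(a|x)$. The cycle ends with the law with which it began, so $\pi_u$ is invariant for $u$. Also $\pi_u\ll\pi$, the integral of $c-\ell$ is negative, and $u$ has floor $\varepsilon$ after a change on a null set. ■

Let $D(n)=\min\{t\ge1:r(t)\ge e^n\}$. Since $1/D(n)=\sum_{t\ge D(n)}1/(t(t+1))$,
$$\sum_{n\ge1}\frac1{D(n)}=\sum_{t\ge1}\frac{\lfloor\log r(t)\rfloor}{t(t+1)} .\tag{4.1}$$
So (1.4) is equivalent to $\sum_n1/D(n)=\infty$. The idea of the next proof is that a stationary control crosses the levels $V=e^n$ with summable frequencies. Divergence of (4.1) then supplies levels at which it can be interrupted at negligible cost.

PROPOSITION 4.1. *If (1.4) holds, then $\Lambda=\lambda$ for every arm in $\mathcal M(r)$.*

*Proof.* Take $(u,\pi_u)$ as in (1.3), and let $(x_0,v_0,x_1)$ be one step of the corresponding stationary process of states and controls. Put
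$$F_n=\{V\le e^n\},\qquad s_n=\mathbb P(x_0\in F_n,\ x_1\notin F_n),\qquad\kappa_n=\mathbb E[H(x_1);\,x_0\in F_n,\ x_1\notin F_n].$$
We first show that $\liminf_n\kappa_n=0$. By (1.5),
$$\sum_{n\ge1}s_n\le1+\mathbb E\log^+\frac{V(x_1)}{V(x_0)}\le1+K.\tag{4.2}$$
On the event $\tau\ge D(6n)$ we have $\tau\le\sqrt{r(\tau)}\le e^{-3n}r(\tau)$. Hence $H\le D(6n)+1$ on $F_{3n}$. Outside $F_{3n}$ we have $H\le\sqrt V\le e^{-3n/2}V$, while $\mathbb E[V(x_1);x_0\in F_n]\le Ke^n$. Thus
$$\kappa_n\le(D(6n)+1)s_n+Ke^{-n/2}.$$
As $D$ is nondecreasing, $\sum_n1/(D(6n)+1)=\infty$. Together with (4.2) this gives $\liminf_n\kappa_n=0$.

Now let $0\le\ell<\Lambda$, $L>0$ and $g=\max(G,-L)$. By (1.7),
$$(\ell-c(x,a))\,1_{\{G(x)>-L\}}\le P_ag(x)-g(x).$$
Both $g$ and $P_ag$ are bounded on $F_n$. Using stationarity, and then $-L\le g\le H$, we get
$$\begin{aligned}\mathbb E[\ell-c(x_0,v_0);\,x_0\in F_n,\ G(x_0)>-L]&\le\mathbb E[g(x_1);x_0\in F_n]-\mathbb E[g(x_1);x_1\in F_n]\\&\le\kappa_n+L\,\pi_u(E\setminus F_n).\end{aligned}$$
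Let $n\to\infty$ along a sequence with $\kappa_n\to0$, and then let $L\to\infty$. Since $G>-\infty$ $\pi_u$-a.e., we obtain $\ell\le\mathbb Ec(x_0,v_0)$. Hence $\Lambda\le\lambda$, and Lemma 4.1 gives equality. ■

For the converse we use a ladder, a type of example familiar from [10].

PROPOSITION 4.2. *Suppose that (1.4) fails, and let $0<\varepsilon\le1/2$. There is an arm in $\mathcal M(r)$ with a countably infinite state space, irreducible $Q$ and a one-point set $C$, for which $\lambda\le\varepsilon$ and $\Lambda\ge1-\varepsilon$.*

*Proof.* The sequence $1/D(n)$ is nonincreasing and summable, so $D(n)/n\to\infty$. Put $d_n=\lfloor D(\lfloor n/2\rfloor)/2\rfloor$. For large $n$ we have $n+d_n+2<D(\lfloor n/2\rfloor)$. So there is $n_0\ge2$ with
$$\sum_{n\ge n_0}1/d_n\le\varepsilon^2,\qquad r(n+d_n+2)\le e^{n/2}\quad(n\ge n_0).$$

The states are $0$, the negative integers, and the *rungs* $n\ge n_0$. The cost is $0$ at state $0$ and $1$ elsewhere, and $C=\{0\}$. The transitions are as follows.

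- From $0$ the arm moves to $n_0$ with probability $1/(\varepsilon d_{n_0})$, and otherwise stays.
- From a negative integer it moves one step towards $0$.
- At rung $n$, the control $0$ leads to $n+1$ with probability $d_n/d_{n+1}$, and otherwise to $0$. Every other control leads to $-d_n$.

Random play climbs from rung $n'$ to rung $n$ with probability at most $2^{n'-n}$. A return whose highest rung is $n$ takes at most $n+d_n+2$ steps. Since $e^{1/2}<2$, (1.1) holds, and (1.2) is trivial.

Under the constant control $0$, an excursion from $0$ visits rung $n$ with probability $1/(\varepsilon d_n)$. Its mean cost is at most $\varepsilon$, so $\lambda\le\varepsilon$.

Finally let $\ell=1-\varepsilon$. Put $g(-i)=\varepsilon i$ for $i\ge0$ and $g(n)=\varepsilon d_n$ on the rungs. Then $g\le H$, since $H(n)\ge d_n/2$. Moreover, for every $a$, the function $P_ag-g$ equals $1$ at $0$, $-\varepsilon$ at negative states and $0$ on the rungs. So $g\le c-\ell+P_ag$. By induction $G_n\ge g$ for all $n$, whence $\Lambda\ge\ell$. ■

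On a countable space the sets $C$ need not be known.

PROPOSITION 4.3. *Let $E$ be countable. There is a strategy, depending only on $E$, $A$ and $N$, such that $J\le\min_j\Lambda_j$ a.s. for every rate $r$, all arms in $\mathcal M(r)$ and all initial states.*

*Proof.* Let $o$ be a recurrent state of $Q$. It leads to every atom of $\nu$, and so these atoms lead to $o$. By (1.2), the number of returns to $C$ needed to visit $o$ has geometric tails, uniformly in the initial state. Minkowski's inequality then gives, for the return time $\tau_o$ to $o$,
$$\mathbb E_x\tau_o\le H(x)+K',\qquad\mathbb E_x\tau_o^2\le K'V(x),$$
with a constant $K'$. So (1.1) and (1.2) hold for the set $\{o\}$ and the rate $t^2$. By (1.6), the corresponding index is at most $\Lambda$.

List the $N$-tuples of states so that each occurs infinitely often. We play in epochs. In the $h$th epoch, which begins at time $t_h$, we start the strategy of Section 2 afresh, with the one-point sets given by the $h$th tuple. The epoch ends as soon as some stage $i\ge0$ has lasted more than $(i+1)\exp(t_h^2)$ steps.

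If the tuple contains a state that is transient for its arm, the epoch ends a.s. Indeed, otherwise infinitely many returns from that state would be attempted, and each fails with a fixed positive probability.

Fix a tuple of recurrent states. By (2.2) and Chebyshev's inequality, an epoch using this tuple ends with conditional probability at most
$$\mathrm{const}\cdot\exp(-2t_h^2)\Big(1+\sum_jV_j(x^j_{t_h})\Big).$$
By (1.5), $\mathbb EV_j(x_t^j)$ grows at most exponentially, so a.s. $V_j(x_t^j)\le\exp(t^2)$ for large $t$. If there were infinitely many epochs, the displayed bound would tend to $0$. By the conditional Borel–Cantelli lemma this event has probability zero. So there is a last epoch, its tuple is recurrent, and Theorem 2.1 applies to it. ■

THEOREM 4.1. *Let $E$ be countably infinite. A selfoptimizing strategy for $\mathcal M(r)$ exists if and only if (1.4) holds. More precisely:*

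(i) *One strategy is selfoptimizing for all rates satisfying (1.4).*

(ii) *If (1.4) fails, then for every strategy and every $\varepsilon>0$ there are arms in $\mathcal M(r)$ and initial states with $\lambda_j\le\varepsilon$ for all $j$ and $\mathbb EJ\ge1-\varepsilon$.*

*If the sets $C$ are known, the same is true on every infinite $E$.*

*Proof.* Part (i) follows from Proposition 4.1, combined with Proposition 4.3 or, for known sets, with Theorem 2.1.

For (ii), apply Theorem 3.1 to $N$ copies of the arm of Proposition 4.2. The renamed arms share a countably infinite state space and a one-point set $C$. Embed this space in $E$, and let any remaining states lead to $C$ in one step. ■

*Remark 4.1.* In the proof of (i), uniformity of random play matters only through the bound $P_a\le\mathrm{const}\cdot Q$. So (i) also holds with random play replaced by any known Markov control with positive floor.

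**5. Strategy with randomization on an uncountable state space.** From now on the sets $C$ are unknown. Assume first that $\liminf_tr(t)^{1/t}\ge A$, and choose $\omega_t\downarrow0$ with $r(t)\ge A^te^{-t\omega_t}$.

A strategy with floor $\varepsilon$ gives each control probability at most $1-\varepsilon/2$. So the law of its first $t$ steps on an arm has a density between $\varepsilon^t$ and $A^te^{-\varepsilon t/2}$ with respect to random play. Hence under such a strategy
$$\mathbb P_x(\tau>t)\le V(x)\exp\{-t(\varepsilon/2-\omega_t)\}.\tag{5.1}$$

A test is now a pair $(j,w)$, where $w$ is a simple Markov control with positive rational probabilities. We list these tests and choose among them by rules A and B of Section 2, with an increasing decision horizon as in [8]. At stage $i$ the chosen control is applied to the chosen arm for $i$ steps. If the control does not have floor
$$\varepsilon_i=\min\{1,\ 2\omega_{\lfloor\sqrt i\rfloor}+2i^{-1/4}\},$$
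random play is used in its place during that stage. Lemma 2.1 remains valid.

LEMMA 5.1. *Let $\lambda<\ell\le1$. There are a control $w$ as above and $p\ge1$ such that, under $w$, the mean excess of $p$ consecutive excursions from $C$ is at most $-1$ from every point of $C$.*

*Proof.* The rate satisfies (1.4), so $\Lambda=\lambda$. Take $u$ from Lemma 4.1, and denote its floor by $2\varepsilon$. For a Markov control with floor $\varepsilon$, let a cycle consist of $m$ excursions from $C$. We check the conditions of Lemma 2.3, with $u$ as the first kind and $w$ as the second.

Condition (a) follows from (5.1), with $b$ independent of $w$. Choose $T$ so that, from every point of $C$, $m$ returns take more than $T$ steps with probability at most $\delta/4$. By (1.2), for any two starting points the laws of the final state, restricted to paths of length at most $T$, have a common part of mass at least $\delta/2$. The lower bound on the density then gives the contraction in (b) with $\delta'=\varepsilon^T\delta/2$, for all Markov controls with floor $\varepsilon$.

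Under $u$ the set $C$ is reached a.s. from every state. By Kac's formula, $\pi_u(\cdot\,|C)$ is invariant for $M$, and the integral of $f$ against it equals
$$\frac m{\pi_u(C)}\int\sum_a(c(x,a)-\ell)\,u(a|x)\,\pi_u(dx)<0 .$$
By the contraction, $M^sf$ converges uniformly to this number. So we can fix $\alpha$, $s$ and $y$ satisfying (b) and (c).

Finally, choose $w$ with floor $\varepsilon$ and close to $u$ in $L^1$ of the finite occupation measure of $s+1$ cycles of $u$ from $y$. Coupling the controls step by step gives (d). ■

PROPOSITION 5.1. *If $\liminf_tr(t)^{1/t}\ge A$, the above strategy is selfoptimizing for $\mathcal M(r)$.*

*Proof.* The first $i$ stages have floor $\varepsilon_i$ and contain at most $i^2$ steps. Consider the event that in these stages some excursion, from $C$ or from an initial state, makes $\lfloor\sqrt i\rfloor$ steps without ending. By (5.1) its probability is $O(i^2\exp(-\lfloor\sqrt i\rfloor\, i^{-1/4}))$. So a.s., for all large $i$, no excursion has more than $\sqrt i$ steps in stage $i$.

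Let $\lambda_j<\ell\le1$, and take $w,p$ from Lemma 5.1. For large $i$ the test $(j,w)$ is not replaced by random play. By (5.1) the excess $Z$ of a group of $p$ excursions has uniformly exponential tails. Its mean is at most $-1$, so there is $\theta>0$ with $\mathbb E_xe^{\theta Z}\le1$ for all $x\in C$.

Suppose that this test is performed at stage $i$. By the maximal inequality for positive supermartingales, the groups completed after the first visit to $C$ have total excess above $\sqrt i$ with conditional probability at most $e^{-\theta\sqrt i}$. The rest of the stage meets at most $p+1$ excursions. So a.s., for all large $i$ of this kind, the excess of the stage is at most $(p+2)\sqrt i$.

The observed average of $(j,w)$ therefore has upper limit at most $\ell$. Apply Lemma 2.1 with any $\ell'>\ell$. Since $Y_i=i$ and $t\ge i(i-1)/2$ in stage $i$, we get $J\le\ell'$. ■

Below this threshold an arm can punish good play in a way that cannot be detected in time.

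PROPOSITION 5.2. *Let $E$ be uncountable and $\limsup_tr(t)^{1/t}<A$. There is $\gamma>0$ with the following property. For every strategy and every $\varepsilon>0$ there are arms in $\mathcal M(r)$ and initial states with $\min_j\lambda_j\le\varepsilon$ and $\mathbb P(J\ge\gamma/6)\ge1/16$.*

*Proof.* By the Borel isomorphism theorem we may take $E=[0,1]^{\mathbb N}$. It suffices to treat $N=1$, since we can add arms which jump to a fixed point and always cost $1$.

*Constants.* Choose $\rho\in(1,A)$ with $r(t)=O(\rho^t)$. By Chernoff's bound, under random play at most $\gamma s$ out of $s$ controls are nonzero with probability at most $\beta^s$, where
$$\beta=\gamma^{-\gamma}(1+(A-1)\gamma)/A .$$
As $\gamma\to0$ we have $\beta\to1/A$. Fix $\gamma\le1/2$ with $\beta\rho^{1+\gamma}<1$, so that
$$B=\sum_{s\ge1}\rho^s\beta^{(s-1)/(1+\gamma)}<\infty .$$
Let $n_k=(k+k_0)!$, with $k_0\ge1$ so large that $\eta=\sum_{k\ge1}1/n_k\le\min\{\varepsilon,1/(2B)\}$.

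*The arm.* It contains timers $k=1,2,\dots$ At each step, each timer $k$ which is off starts with probability $1/n_k$, independently of everything else. It then *watches* the next $n_k$ controls. It ends as soon as, for some $s$, more than $\gamma s$ of the first $s$ watched controls are nonzero. If it survives all $n_k$ controls, it *fines* for $\lceil\gamma n_k\rceil$ steps and then ends. When a timer ends, it and all timers of smaller index are off at the next time. The cost is $1$ if the control is nonzero or some timer is fining, and $0$ otherwise.

A timer that is on has finitely many internal states $\sigma$, recording its age and the number of nonzero controls watched. None of them occurs twice in one run. Give them distinct codes $z_{k,\sigma}\in[0,1]$. At the point $(y_1,y_2,\dots)\in E$, timer $k$ is in state $\sigma$ if $y_k=z_{k,\sigma}$, and is off if $y_k$ is not one of its codes. After every step, the coordinates of the timers that are then off are drawn afresh, independently and uniformly. A point with infinitely many timers on switches them all off.

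*The arm belongs to $\mathcal M(r)$.* Let $C$ be the set where all timers are off. The state at time $\tau$ always has the product uniform law $\nu$, so (1.2) holds.

Split a return into segments on which the largest index of a running timer is constant. Under random play, a segment beginning with the start of that timer has at least $s$ steps with probability at most $\beta^{(s-1)/(1+\gamma)}$. It ends either in $C$ or with the start of a higher timer, and the latter has probability at most $\eta$ at each step. So the time $\tau'$ from the beginning of such a segment until $C$ is reached satisfies
$$\mathbb E\rho^{\tau'}\le B\sum_{i\ge0}(\eta B)^i\le2B .$$
From $C$ such a segment can only begin after one step. From any other point the first segment has bounded length. This proves (1.1).

*The optimal cost.* Use the control $0$ in $C$ and the control $1$ elsewhere. Starting from $C$, every timer ends at its first step, and the next state is always outside $C$ with probability at most $\eta$. The normalized occupation measure of an excursion from $\nu$ is invariant and absolutely continuous with respect to $\pi$. Hence $\lambda\le\eta\le\varepsilon$.

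*The cost of an arbitrary strategy.* Let the codes be independent and uniform. Fix an initial point; it lies in $C$ a.s. Fix $k$ and write $n=n_k$. A timer of larger index starts by time $3n$ with probability at most $3n\sum_{i>k}1/n_i$, which is $o(1)$ as $k\to\infty$. At this price we disable those timers.

Let $T$ be the first time at which timer $k$ is on, so that $\mathbb P(T=t)=n^{-1}(1-1/n)^{t-1}$. During its first run this timer displays codes not seen before. They are independent and uniform, just like its display when off. While it watches, it affects neither the costs nor the other timers. We can therefore couple the system with a *reference system*, independent of $T$, in which timer $k$ is disabled too. The controls of the two systems agree up to and including the last control watched in the first run.

Let $R$ be the number of nonzero controls before time $2n$ in the reference system. Call $t\in\{1,\dots,n\}$ *protected* if, for some $s\le n$, more than $\gamma s$ of the reference controls at times $t,\dots,t+s-1$ are nonzero. Working from left to right, we can cover the protected times by disjoint intervals of this kind. So there are at most $R/\gamma$ of them. Now condition on the reference system.

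- If $R\le\gamma n/2$, at least $n/2$ times in $\{1,\dots,n\}$ are unprotected. Each equals $T$ with probability at least $1/(4n)$. So with probability at least $1/8$ a fine of at least $\gamma n$ is paid before time $3n$.
- If $R>\gamma n/2$, then with probability $(1-1/n)^{2n}\ge1/16$ we have $T>2n$. In that case the cost before time $2n$ is at least $R$.

Hence $\mathbb P(S_{3n_k}\ge\gamma n_k/2)\ge1/16-o(1)$, and so $\mathbb P(J\ge\gamma/6)\ge1/16$. This holds on average over the codes, and therefore for some choice of them. ■

Propositions 5.1 and 5.2 give our last result.

THEOREM 5.1. *Let $E$ be uncountable. A selfoptimizing strategy for $\mathcal M(r)$ exists if $\liminf_tr(t)^{1/t}\ge A$, and does not exist if $\limsup_tr(t)^{1/t}<A$. In particular, when the limit exists, the necessary and sufficient condition is*
$$\lim_{t\to\infty}r(t)^{1/t}\ge A .\qquad■$$

**References**

[1] S. Adler and V. Subramanian, *Bayesian learning of optimal policies in Markov decision processes with countably infinite state space*, arXiv:2306.02574.

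[2] R. Agrawal and D. Teneketzis, *Certainty equivalence control with forcing: revisited*, Systems Control Lett. 13 (1989), 405–412.

[3] M. Blanchard, S. Hanneke and P. Jaillet, *Contextual bandits and optimistically universal learning*, arXiv:2301.00241.

[4] V. S. Borkar, *The Kumar–Becker–Lin scheme revisited*, J. Optim. Theory Appl. 66 (1990), 289–309.

[5] R.-R. Chen and S. Meyn, *Value iteration and optimization of multiclass queueing networks*, Queueing Systems 32 (1999), 65–97.

[6] D. P. de Farias and N. Megiddo, *Combining expert advice in reactive environments*, J. ACM 53 (2006), 762–799.

[7] L. Devroye, L. Györfi and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*, Springer, 1996.

[8] E. Drabik, *On nearly selfoptimizing strategies for multiarmed bandit problems with controlled arms*, Appl. Math. (Warsaw) 23 (1996), 449–473.

[9] T. E. Duncan, B. Pasik-Duncan and Ł. Stettner, *Discretized maximum likelihood and almost optimal adaptive control of ergodic Markov models*, SIAM J. Control Optim. 36 (1998), 422–446.

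[10] L. Fisher and S. M. Ross, *An example in denumerable decision processes*, Ann. Math. Statist. 39 (1968), 674–675.

[11] B. Liu, Q. Xie and E. Modiano, *RL-QN: A reinforcement learning framework for optimal control of queueing systems*, arXiv:2011.07401.

[12] S. Meyn and R. L. Tweedie, *Markov Chains and Stochastic Stability*, 2nd ed., Cambridge Univ. Press, 2009.

[13] D. Ryabko and M. Hutter, *On the possibility of learning in reactive environments with arbitrary dependence*, Theoret. Comput. Sci. 405 (2008), 274–284.

[14] Ł. Stettner, *On nearly self-optimizing strategies for a discrete-time uniformly ergodic adaptive model*, Appl. Math. Optim. 27 (1993), 161–177.
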